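# Depth–Bandwidth Thresholds for Local-Global Shortest Path Algorithms on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-global algorithms estimate graph distances by combining message passing with global computation. Shallow graph neural networks (GNNs) have been proposed to make their local step cheaper. We ask how shallow this step can be on Erdős–Rényi (ER) graphs of fixed mean degree $\lambda>1$. In our model, each node sees its neighborhood of radius $\tau\log_\lambda n$, and the nodes then compute global sums with $n^\beta$ bits in total. The task is to return a valid lower bound on the distance that is within a factor $\alpha=1-\varepsilon$ for most pairs or, when $\alpha=1$, the exact distance for most pairs. With any number of global steps, we prove that the optimal depth is $\tau=\max\{\alpha/2-\beta,0\}$. With one global step it is a staircase: $\alpha/2$ for $\beta<\alpha/2$, then $\alpha/4$ for $\alpha/2<\beta<1$, and $0$ for $\beta>1$. With a fixed number $p\ge2$ of steps it is $\alpha/(4p)$ for $\alpha/2<\beta<1-\alpha/(2p)$. The lower bounds are unconditional and allow arbitrary local computation. In particular, a GNN of depth $o(\log n)$ with boundedly many fixed-point sum-pooling layers must pool $n^{1-o(1)}$ bits to solve the task.

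## 1 Introduction

Distance queries on large networks are often answered in two stages. Nodes first gather information from their surroundings, and a global computation then combines what they have found. Message passing alone is subject to worst-case impossibility results for shortest paths (Loukas, 2020a). The GNN+ architecture of Awasthi et al. (2022) responds by adding one global layer.

The paper *Local-Global Shortest Path Algorithms on Random Graphs, Enhanced with GNNs* (Anonymous, n.d.) analyzes this design in the average case. Its Theorem 3.2 states that, on sparse ER graphs, landmark embeddings of dimension $n^{1-\varepsilon+o(1)}$ give a $(1-\varepsilon)$-factor lower bound on most distances. Le et al. (2025; 2026) refine the analysis and extend it to inhomogeneous random graphs. These guarantees use exact distances to the landmarks. To save time, Anonymous (n.d.) replaces breadth-first search by a GNN whose depth is well below the typical distance $\log_\lambda n$. This raises the question of how much depth can be traded for global computation.

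Existing lower bounds do not answer it. The bounds of Loukas (2020a; 2020b) for GNNs, and those for networks with both local and global links (Augustine et al., 2020; Kuhn and Schneider, 2020; Fraigniaud et al., 2022), use specially built graphs with narrow cuts or long paths. The closest results on random graphs concern other models. Zhang et al. (2019) show that exact distance labels need about $\sqrt n$ bits per node. Alon et al. (2023) show that reporting a path in a random regular graph takes $\Omega(\sqrt n)$ neighborhood queries. Neither result involves message-passing depth.

**Theoretical contributions.** We let every node compute an arbitrary function of its neighborhood and of the query, and we charge only for depth and for pooled bits. Write the depth as $\tau\log_\lambda n$, the number of pooled bits as $n^\beta$, and $\alpha=1-\varepsilon$. For valid $\alpha$-factor lower bounds, and for exact distances when $\alpha=1$, we obtain the following thresholds.

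| Global steps | Bandwidth exponent | Optimal depth $\tau$ |
|---|---|---|
| unrestricted | $\beta>0$ | $\max\{\alpha/2-\beta,0\}$ |
| $1$ | $\beta<\alpha/2$ | $\alpha/2$ |
| $1$ | $\alpha/2<\beta<1$ | $\alpha/4$ |
| $1$ | $\beta>1$ | $0$ |
| fixed $p\ge2$ | $\beta\le\alpha/2-\alpha/(4p-2)$ | $\alpha/2-\beta$ |
| fixed $p\ge2$ | $\alpha/2<\beta<1-\alpha/(2p)$ | $\alpha/(4p)$ |

The first row says that the size of the receptive field times the number of pooled bits must reach $n^{\alpha/2-o(1)}$. The next two say that a single global step does not permit this exchange. It can halve the depth once, and further bandwidth does not lower $\tau$ until nearly the whole graph can be pooled. For $p\ge2$, two ranges of $\beta$ remain open (Section 5).

**Methodological contributions.** The proofs locate communication problems inside the ER distribution itself. We hide edges of a short path among the graph's own random edges, and we use the additivity of pooling to separate the players. For several global steps, we introduce a rewiring of sparsely colored paths that preserves the ER law exactly. The communication arguments adapt the Hellinger method of Bar-Yossef et al. (2004), the counting argument for distance labels (Gavoille et al., 2004; Zhang et al., 2019), and the pointer-chasing induction of Nisan and Wigderson (1993). Guruswami and Onak (2016) used a related chasing problem for worst-case distances in graph streams.

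**Notation.** Graphs are undirected and unweighted, with node set $V=[n]$. We fix $\lambda>1$ and put $L=\log_\lambda n$. The ball of radius $r$ around $v$ is $N_r(v)$, with a superscript when the graph needs naming. "W.h.p." means with probability tending to one. A sequence of laws $\mathbb Q$ is *contiguous* to $\mathbb P$ if $\mathbb P(A_n)\to0$ implies $\mathbb Q(A_n)\to0$. We write $\mathrm{TV}$ for total variation, $\mathrm{KL}$ for relative entropy, and $h$ for the Hellinger metric, $h^2(\pi,\pi')=1-\sum_x\sqrt{\pi(x)\pi'(x)}$. Recall that $\mathrm{TV}\le\sqrt2\,h$ and $2h^2\le\mathrm{KL}$.

## 2 Shortest Path Queries and Local-Global Algorithms

### 2.1 Depth, bandwidth and the task

An *instance* is a graph with two distinct nodes $s,t$. The depth-$T$ *view* of $v$ is the subgraph induced on $N_T(v)$, including the node names.

**Definition 2.1.** A *local-global algorithm* with depth $T$, $p$ global steps and bandwidth $B$ uses finite abelian groups $\Gamma_1,\dots,\Gamma_p$ with $\sum_j\log_2|\Gamma_j|\le B$. In step $j$, the value
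$$z_j=\sum_{v\in V}\phi_j(v,\text{view of }v,z_1,\dots,z_{j-1})\in\Gamma_j \tag{1}$$
is announced to all nodes. The output $\hat d$ is a function of $z_1,\dots,z_p$. All functions are arbitrary and may depend on $n,s,t$ and on a shared random string.

Let $\mathbb P_0$ be the law of $G\sim\mathrm{ER}_n(\lambda/n)$ with an independent uniform pair $s\ne t$. Write $d=d(s,t)$.

**Definition 2.2.** For $\varepsilon\in(0,1)$, a sequence of algorithms *solves the task* if it has the following two properties.

- *Accuracy:* $\mathbb P_0(d<\infty,\ \hat d<(1-\varepsilon)d)\to0$.
- *Validity:* there are sets of graphs $\mathcal G_n$, containing $G$ w.h.p., such that for every graph in $\mathcal G_n$ and every pair, $\hat d\le d$ with probability at least $2/3$.

For $\varepsilon=0$, we require only that $\mathbb P_0(d<\infty,\ \hat d\ne d)\to0$.

Landmark lower bounds satisfy $\hat d\le d$ on every input, so they are valid. Some such condition is needed when $\varepsilon>0$, since otherwise the constant $(1-\varepsilon/2)L$ would be a correct answer for most pairs.

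Fix $\varepsilon\in[0,1)$ and put $\alpha=1-\varepsilon$. For $\beta>0$, let $\tau_p(\beta)$ be the infimum of the $\tau>0$ for which the task can be solved with $T\le\tau L$, $B\le n^\beta$ and at most $p$ global steps. Define $\tau_\infty(\beta)$ in the same way, with no limit on the number of steps.

### 2.2 Upper bounds, and an algorithm that achieves them

The upper bounds come from a bidirectional search that advances by $2T$ in each global step.

> **Algorithm 1: Ball growing with target radius $a$.**
>
> 1. Set $r=0$. Throughout, $N_r(s)$ and $N_r(t)$ are public, together with the distances to their centers.
> 2. While $r<a$, put $r'=\min\{r+2T,a\}$ and do the following.
>    - For $u\in\{s,t\}$, each $v\in N_{r+T}(u)$ reports $(u,x,d(u,v)+d(v,x))$ for every $x\in N_T(v)$ for which the last entry is at most $r'$.
>    - One global step publishes the reports. If there are more than $\lambda^aL^4$ of them, output $0$. Otherwise set $r=r'$.
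> 3. *Ending A:* output $\min\{d,2a+1\}$.
> 4. *Ending B (instead of A):* in one more global step, pool the histogram of $d(s,v)+d(v,t)$ over $v\in N_{a+T}(s)\cap N_{a+T}(t)$. Output $\min\{d,2a+2T+1\}$.

**Proposition 2.3.** *Fix $\tau,\beta>0$ and $p\ge1$. The task can be solved with depth $\tau L$, bandwidth $n^\beta$ and $p$ global steps if*
$$\min\{\beta,2p\tau\}>\alpha/2,\qquad\text{or}\qquad\min\{\beta,2(p-1)\tau\}+\tau>\alpha/2,\qquad\text{or}\qquad\beta>1.$$
*The algorithms are deterministic and never overestimate $d$.*

*Proof.* See Appendix B.

## 3 Depth Thresholds on Sparse Erdős–Rényi Graphs

Our lower bounds show that an algorithm cannot tell an intact path from a broken one. For an integer $\ell\le L$, let $P=(v_0,\dots,v_\ell)$ be a uniformly random path on distinct nodes, independent of $G$. The *planted law* $\mathbb P_\ell$ is the law of $(G\cup P,v_0,v_\ell)$.

A *split law* is the law of $(G\cup F,s,t)$, where $F$ is an independent, uniformly placed union of two or three disjoint paths. These paths have prescribed positive lengths that sum to at most $2L$. The nodes $s$ and $t$ are prescribed ends of two different paths whose lengths tend to infinity.

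Call a class of algorithms *blind at length $\ell$* if there is a law $\mathbb Q$, contiguous to a split law, with the following property. Uniformly over the deterministic algorithms in the class, the laws of $(s,t,z_1,\dots,z_p)$ under $\mathbb P_\ell$ and $\mathbb Q$ are $o(1)$ apart in total variation.

**Lemma 3.1.** *No randomized algorithm from the class solves the task in either of these cases:*

*(i) $\varepsilon>0$, and the class is blind at $\lfloor\gamma L\rfloor$ for some $\gamma\in(0,\alpha)$;*

*(ii) $\varepsilon=0$, and the class is blind at every sequence $\ell\le L$ with $\ell/L\to1$.*

For fixed $s,t$ and earlier announcements, write $\Phi(H)$ for the sum (1) evaluated on a graph $H$.

**Lemma 3.2.** *Let $H^+=H\cup E_1\cup\dots\cup E_q$. Suppose that, for $i\ne j$, every endpoint of $E_i$ is at distance more than $2T$ in $H^+$ from every endpoint of $E_j$. Then*
$$\Phi(H^+)=\Phi(H)+\sum_{i=1}^q\big(\Phi(H\cup E_i)-\Phi(H)\big). \tag{2}$$

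*Proof of Lemmas 3.1 and 3.2.* See Appendix C.

Lemma 3.2 turns an algorithm into a communication protocol. The graph $H$ is public, and player $i$ holds $E_i$. In each global step, player $i$ sends $\Phi(H\cup E_i)$, and everyone takes the right side of (2) as the announcement. This *simulation* is defined on all inputs and costs each player at most $B$ bits. It reproduces the algorithm whenever the separation hypothesis holds.

### 3.1 Any number of global steps

**Theorem 3.3.** *For every $\beta>0$, $\ \tau_\infty(\beta)=\max\{\alpha/2-\beta,0\}$.*

**Idea of the proof.** Choose $a$ with $\lambda^a\gg B$ and $2a+2T<\ell$, and cut the planted path at distance $a$ from each end. No node sees both cut edges. Each is hidden among roughly $\lambda^a$ other edges near $s$ or $t$, so by the next lemma neither one alone affects the simulation noticeably. A cut-and-paste identity shows that the two together do not affect it either. The complete proof is in Appendix D.

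**Lemma 3.4.** *Let $\xi$ contain each element of a finite set $\mathcal E$ independently with probability $\mu$, and let $\xi'$ be independent of $\xi$. Let $\Pi(\xi,\xi')$ take at most $2^b$ values. Write $h_e$ for the Hellinger distance between the laws of $\Pi(\xi\cup\{e\},\xi')$ and $\Pi(\xi,\xi')$. For every probability vector $\nu$ on $\mathcal E$ and every $\kappa>0$,*
$$\sum_e\nu(e)h_e^2\le\frac{b\kappa}{\mu}+\nu\{e:\nu(e)>\kappa\}.$$

*Proof.* See Appendix C.

### 3.2 One global step

**Theorem 3.5.** *With one global step,*
$$\tau_1(\beta)=\begin{cases}\alpha/2,&0<\beta<\alpha/2,\\ \alpha/4,&\alpha/2<\beta<1,\\ 0,&\beta>1.\end{cases}$$

**Idea of the proof.** Detach $s$ and $t$ from the path. The pooled value is then one common term plus a correction for each attachment point. We record these corrections for about $n\lambda^{-\ell/2}$ candidate attachment points on each side. With that many candidates, the middle edge of the path could be almost anywhere. If either the bandwidth or the views are small, the whole record has far fewer than $n$ bits, and Lemma 3.4 shows that it misses the middle edge. The complete proof is in Appendix E.

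### 3.3 A fixed number of global steps

**Theorem 3.6.** *Fix $p\ge2$. For $0<\beta<1-\alpha/(2p)$ we have $\tau_p(\beta)\ge\alpha/(4p)$, with equality if also $\beta>\alpha/2$. For $0<\beta\le\alpha/2$,*
$$\max\Big\{\frac\alpha2-\beta,\ \frac\alpha{4p}\Big\}\le\tau_p(\beta)\le\max\Big\{\frac\alpha2-\beta,\ \frac\alpha{4p-2}\Big\}.$$

**Idea of the proof.** We give a small fraction of the edges one of $2p+1$ colors. The graph then contains many isolated paths that meet the colors in order at regular intervals. Permuting the edges of one color among these paths does not change the probability of the graph. The query thus becomes the following pointer-chasing problem. The complete proof is in Appendix F.

**Lemma 3.7.** *Fix $p$ and let $q=2p+1$. Suppose $q$ players hold independent uniform permutations $\pi_1,\dots,\pi_q$ of $[M]$ and all know $j,j'\in[M]$. They speak simultaneously in each of $p$ rounds, each sending at most $B$ bits in total, where $1\le B=o(M)$. Let $j$ be uniform and independent of the permutations. Consider the law of $(j,j',\text{messages})$ when $j'=\pi_q\cdots\pi_1(j)$, and when $j'$ is uniform and independent of everything else. These two laws are $o(1)$ apart in total variation, uniformly over deterministic protocols.*

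*Proof.* See Appendix G.

## 4 Consequences for GNN-Based Algorithms

Definition 2.1 covers any GNN with $T$ one-hop message-passing layers and $p$ global sum-pooling layers in fixed-point arithmetic. The layers may be interleaved in any order, as they are with a virtual node. Indeed, a node can recompute its state from its view and the earlier announcements; Fraigniaud et al. (2022, Theorem 1) make the same observation for broadcast rounds. Hidden widths, node identifiers and random features are unrestricted. Theorem 3.3 also covers max pooling, since a maximum can be found one bit at a time by counting, at a cost of $O(\log n)$ per bit.

**Corollary 4.1.** *A sequence of local-global algorithms of depth $o(\log n)$ that solves the task has $B\ge n^{\alpha/2-o(1)}$. If its number of global steps is bounded, then $B\ge n^{1-o(1)}$.*

*Proof.* All our lower-bound proofs apply along any subsequence of $n$. The first claim follows from Theorem 3.3. For the second, fix $\beta<1$ and take $p\geq 2$ larger than the number of steps, with $\beta<1-\alpha/(2p)$. Theorem 3.6 gives $\tau_p(\beta)>0$. ∎

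The landmark algorithm of Anonymous (n.d.) has one global step, in which $s$ and $t$ contribute their embeddings. Its bandwidth is $n^{\alpha+o(1)}$. For $\varepsilon>0$, Theorem 3.5 places the best possible depth at this bandwidth at $(\alpha/4+o(1))L$.

**Remark 4.2.** If only $s$ and $t$ contribute, the threshold is $\alpha L/2$, even with unlimited dimension. For $\tau<\gamma/2$ and $\ell/L\to\gamma$, Lemma A.2 shows that deleting the middle edge of $P$ leaves both views unchanged w.h.p., so Lemma 3.1 applies. Conversely, the two views determine $\min\{d,2T+1\}$. Hence a network of fixed depth, transferred to ever larger graphs, cannot retain the guarantee of exact landmarks. This is consistent with good empirical errors, because a learned estimate need not be a valid lower bound.

## 5 Conclusion

We determined the depth that local-global algorithms need on sparse ER graphs, both with an unrestricted number of global sums and, apart from two values of $\beta$, with a single one. With repeated pooling, depth and bandwidth trade against each other along a line. With one pooling step they follow a staircase.

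**Limitations and future work.** For fixed $p\ge2$, we have not determined $\tau_p(\beta)$ in two ranges. For $\alpha/2-\alpha/(4p-2)<\beta\le\alpha/2$, we know only that it lies between the bounds of Theorem 3.6. For $1-\alpha/(2p)\le\beta<1$, we know that it is positive and at most $\alpha/(4p)$. We have not treated $(1+\varepsilon)$-factor upper estimates, and our model does not include all-pairs attention. Our algorithms use wide local messages, so restricting the local width may raise the thresholds.

## References

N. Alon, A. Grønlund, S. F. Jørgensen, and K. G. Larsen. Sublinear time shortest path in expander graphs. arXiv:2307.06113, 2023.

Anonymous. Local-global shortest path algorithms on random graphs, enhanced with GNNs. Manuscript under review, n.d.

J. Augustine, K. Hinnenthal, F. Kuhn, C. Scheideler, and P. Schneider. Shortest paths in a hybrid network model. In *SODA*, 2020.

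P. Awasthi, A. Das, and S. Gollapudi. Beyond GNNs: An efficient architecture for graph problems. In *AAAI*, 2022.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

P. Fraigniaud, P. Montealegre, P. Paredes, I. Rapaport, M. Ríos-Wilson, and I. Todinca. Computing power of hybrid models in synchronous networks. arXiv:2208.02640, 2022.

C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *J. Algorithms*, 53(1), 2004.

V. Guruswami and K. Onak. Superlinear lower bounds for multipass graph processing. *Algorithmica*, 76, 2016.

R. van der Hofstad. *Random Graphs and Complex Networks*, volumes I and II. Cambridge University Press, 2017 and 2024.

F. Kuhn and P. Schneider. Computing shortest paths and diameter in the hybrid network model. In *PODC*, 2020.

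M. Le, L. Ruiz, and S. Dhara. Landmark-based node representations for shortest path distance approximations in random graphs. arXiv:2504.08216, 2025.

M. Le, L. Ruiz, and S. Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074, 2026.

A. Loukas. What graph neural networks cannot learn: depth vs width. In *ICLR*, 2020a.

A. Loukas. How hard is to distinguish graphs with graph neural networks? In *NeurIPS*, 2020b.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1), 1993.

H. Zhang, H. Yu, and A. Goel. Pruning based distance sketches with provable guarantees on random graphs. In *WWW*, 2019.

## A Estimates for Erdős–Rényi Graphs

We use two standard facts (van der Hofstad, 2017; 2024). W.h.p., $G$ has a component with at least $\zeta n$ nodes, for some $\zeta=\zeta(\lambda)>0$. Under $\mathbb P_0$, conditionally on $d<\infty$, we have $d/L\to1$ in probability. Counting paths also gives
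$$\mathbb P_0(d\le r)=O(\lambda^r/n). \tag{3}$$

**Lemma A.1.** *There is a constant $C$ such that, w.h.p., $|N_r(v)|\le C\lambda^rL$ for all $v$ and $r\ge0$.*

*Proof.* The number $Z_r$ of nodes at distance $r$ from $v$ is dominated by generation $r$ of a branching process with $\mathrm{Bin}(n,\lambda/n)$ offspring. Hence $\ln\mathbb Ee^{x_0Z_r}\le x_r$ for $x_0\ge0$, where $x_{j+1}=\lambda(e^{x_j}-1)$. Note that $x_{j+1}\le\lambda x_j(1+x_j)$ when $x_j\le1$.

Take $x_0=c\lambda^{-r}$ with $c\le1/2$ and $e^{2c/(\lambda-1)}\le2$. By induction, $x_j\le\lambda^jx_0\prod_{i<j}(1+x_i)\le2c\lambda^{j-r}$ for $j\le r$. So $\mathbb P(Z_r>3c^{-1}\lambda^r\ln n)\le en^{-3}$. Take a union bound over $v$ and $r<n$, and sum over the radii. ∎

**Lemma A.2.** *Fix $\delta>0$ and let $r\le(1-\delta)L$. W.h.p., no two nodes of $P$ are within distance $r$ in $G$. In that case, every path of length at most $r$ in $G\cup P$ between nodes of $P$ is a subpath of $P$.*

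*Proof.* By (3), the first claim fails with probability $O(L^2n^{-\delta})$. For the second, split the path at its visits to $P$. Each piece is either an edge of $P$ or a path in $G$ between two nodes of $P$, and the latter is excluded. ∎

For the next lemma, fix a union of at most three disjoint paths of positive lengths, with at most $2L$ edges in total. Some path ends are *tied* to pairwise disjoint nonempty node sets, all contained in a set $W$ with $|W|\le n/L^2$. Let $F$ be a uniform placement that puts each tied end in its set and all other vertices outside $W$.

**Lemma A.3.** *Let $G_0\sim\mathrm{ER}_n(\lambda'/n)$ be independent of $F$, where $\lambda'=\lambda+O(L^{-2})$. The likelihood ratio $\Lambda$ of $G_0\cup F$ with respect to $G_0$ satisfies*
$$\mathbb E\Lambda(G_0)^2\le C\prod\Big(1+\frac{n\lambda^{-k}}{|U||U'|}\Big),$$
*where $C$ depends only on $\lambda$. The product is over the paths with both ends tied, $k$ is the length of the path, and $U,U'$ are its two sets.*

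*Proof.* Put $\theta=\lambda'/n$, and let $F'$ be an independent copy of $F$. Viewing both as edge sets,
$$\mathbb E\Lambda^2=\mathbb E\,\theta^{-|F\cap F'|}\le\max_F\sum_{S\subseteq F}\theta^{-|S|}\,\mathbb P(S\subseteq F').$$
Let $m\le2L+3$ be the number of vertices of $F$, and call the components of $S$ *runs*. If $S\subseteq F'$, each run occupies one of at most $2m$ positions in $F'$. A run that contains a tied end has only one possible position.

Given the positions, each tied vertex contributes a factor $1/|U|$ to the probability, and each other vertex at most $1/(n-|W|-m)$. Replacing $n-|W|-m$ by $n$ and $\lambda'$ by $\lambda$ changes each term by a factor $1+o(1)$. A run with $j$ edges therefore has weight at most
$$2m\lambda^{-j}/n,\qquad\lambda^{-j},\qquad\text{or}\qquad n\lambda^{-j}/(|U||U'|),$$
according as it contains zero, one or two tied ends.

The sum over $S$ is at most $1+o(1)$ times the product of $(1+\text{weight})$ over all subpaths of $F$. Subpaths of the first two kinds contribute at most $\exp(2m^3/n+6/(\lambda-1))$. ∎

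**Lemma A.4.** *Let $\Theta$ have a discrete prior $\pi$. Suppose that, given $\Theta=\theta$, an observation $H$ has likelihood ratio $\Lambda_\theta$ with respect to a fixed reference law, under which $\mathbb E\Lambda_\theta^2\le D$. Then the posterior satisfies $\nu(\Theta\mid H)\le DL^2\pi(\Theta)$ with probability at least $1-2/L$.*

*Proof.* We have $\nu(\theta\mid H)=\pi(\theta)\Lambda_\theta(H)/\bar\Lambda(H)$, where $\bar\Lambda=\sum_\theta\pi(\theta)\Lambda_\theta$. Under the joint law, $\mathbb E\Lambda_\Theta(H)\le D$ and $\mathbb E[1/\bar\Lambda(H)]\le1$. Apply Markov's inequality to each. ∎

## B Proof of Proposition 2.3

Take $T=\lfloor\tau L\rfloor$. If $N_r(u)$ is public, a node $v$ lies in $N_{r+T}(u)$ exactly when its view meets $N_r(u)$. In that case it computes $d(u,v)$ as the minimum of $d(u,x)+d(x,v)$ over the intersection.

Every $x\in N_{r'}(u)$ is reported with its true distance by the node at distance $\min\{d(u,x),r+T\}$ from $u$ on a shortest path to $x$. No report understates a distance. So the invariant is maintained, and both endings compute the stated output.

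To publish the reports, encode them as elements of a prime field whose size lies between $2n^2$ and $4n^2$. There are at most $2n^2$ reports. Pool their number and their first $k=\lfloor\lambda^aL^4\rfloor$ power sums. The number detects overflow. If there is none, Newton's identities recover the reports. Each such step costs $O(\lambda^aL^5)$ bits, and the histogram costs $O(L^2)$ bits.

By Lemma A.1, w.h.p. each step has at most $2\sum_{i\le r'}C\lambda^iL\cdot C\lambda^{r'-i}L=O(\lambda^aL^3)$ reports. So there is no overflow.

Fix a small $\delta>0$. Under the first condition, use Ending A with $a=\min\{\lfloor(\beta-\delta)L\rfloor,2pT\}$. Under the second, use Ending B with $p-1$ in place of $p$ in this formula. In both cases the output is w.h.p. $\min\{d,R\}$ with $R\ge(\alpha+\delta)L$. Since $d/L\to1$ on connected pairs, this solves the task.

If $\beta>1$, publish all edges in the same way, with $k=\lfloor nL^2\rfloor$. ∎

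## C Proofs of Lemmas 3.1, 3.2 and 3.4

**Lemma 3.1.** Condition on $s,t$ and apply Lemma A.3. A split law has a likelihood ratio with bounded second moment with respect to $\mathbb P_0$, so it is contiguous to $\mathbb P_0$. The paths containing $s$ and $t$ are uniform node sets of growing size, independent of $G$, so w.h.p. both meet the giant component. Hence $\mathbb Q$ is contiguous to $\mathbb P_0$, and $d<\infty$ w.h.p. under $\mathbb Q$.

Suppose an algorithm solves the task. By averaging over its random string, blindness gives
$$\mathbb P_\ell(\hat d\le\ell)-\mathbb Q(\hat d\le\ell)\to0. \tag{4}$$

(i) Fix $\gamma'\in(\gamma/\alpha,1)$. By accuracy, (3) and contiguity, $\hat d\ge\alpha d>\alpha\gamma'L>\ell$ w.h.p. under $\mathbb Q$. By Lemma A.3 with no tied ends, $G\cup P\in\mathcal G_n$ w.h.p. Validity then gives $\mathbb P_\ell(\hat d\le\ell)\ge2/3-o(1)$, which contradicts (4).

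(ii) Let $\kappa_n\to0$ be the error probability under $\mathbb P_0$. Choose $\ell\le L$ with $\ell/L\to1$, $\lambda^\ell/n\to0$ and $\kappa_nn\lambda^{-\ell}\to0$. By Lemma A.3 and Cauchy–Schwarz, the error probability under $\mathbb P_\ell$ is $O(\sqrt{\kappa_nn\lambda^{-\ell}})=o(1)$. So $\hat d=d\le\ell$ w.h.p. under $\mathbb P_\ell$. Under $\mathbb Q$, contiguity and (3) give $\hat d=d>\ell$ w.h.p. This contradicts (4). ∎

**Lemma 3.2.** The ball $N_T^{H^+}(v)$ contains endpoints of at most one set $E_i$. Adding or deleting any other $E_j$ does not change the view of $v$ in the graphs that appear in (2). So (2) holds separately for the term of each node. ∎

**Lemma 3.4.** Let $\xi_e$ indicate that $e\in\xi$. These indicators are independent, so $\sum_eI(\xi_e;\Pi)\le b\ln2$. Conditioning on $\xi_e=1$ gives the law of $\Pi(\xi\cup\{e\},\xi')$. Hence
$$I(\xi_e;\Pi)\ge\mu\,\mathrm{KL}\big(\Pi\mid\xi_e=1\ \big\|\ \Pi\big)\ge2\mu h_e^2,$$
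and $\sum_eh_e^2\le b/\mu$. Use this for the elements with $\nu(e)\le\kappa$, and $h_e\le1$ for the rest. ∎

## D Proof of Theorem 3.3

In Appendices D–F, the algorithm is deterministic, $T=\lfloor\tau L\rfloor$ and $B=n^\beta$. We take any $\ell\le L$ with $\ell/L\to\gamma\in(0,1]$ and prove blindness under strict inequalities in $\gamma$. If these hold at $\gamma=\alpha$, they also hold slightly below it, so Lemma 3.1 applies. We put $\mu=1/(nL^2)$.

The upper bound is the second case of Proposition 2.3, with $p\ge1+\beta/(2\tau)$. For the lower bound, we prove blindness when $\beta+\tau<\gamma/2$.

**The players.** Fix $\sigma$ with $\beta<\sigma<\gamma/2-\tau$, and let $a=\lfloor\sigma L\rfloor$. Put
$$e=\{v_a,v_{a+1}\},\qquad f=\{v_{\ell-a-1},v_{\ell-a}\},\qquad F=P-e-f.$$
Write $G=G_0\cup\xi\cup\xi'$ as a union of independent ER graphs, where $\xi$ and $\xi'$ have edge probability $\mu$. Then $G_0$ is as in Lemma A.3. Let $H_0=G_0\cup F$.

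Let $\mathcal E$ be the set of node pairs that meet $N_a^{H_0}(s)$, and define $\mathcal E'$ likewise for $t$. Then $e\in\mathcal E$ and $f\in\mathcal E'$. The public data are $s,t,H_0,\xi\setminus\mathcal E$ and $\xi'\setminus\mathcal E'$. Alice holds $\xi\cap\mathcal E$ and Bob holds $\xi'\cap\mathcal E'$. Given the public data, these two sets are independent of each other and of $P$, and contain each eligible pair independently with probability $\mu$.

For $i,j\in\{0,1\}$, give Alice $e$ as well if $i=1$, and give Bob $f$ as well if $j=1$. Let $\Pi_{ij}$ be the law of the messages in the simulation, given the public data and $P$.

In $G\cup P$, Alice's endpoints are within distance $a+1$ of $s$, and Bob's are within $a+1$ of $t$. By Lemma A.2, w.h.p. $d(s,t)>2a+2T+2$ in this graph. The simulation is then correct in all four cases.

**One edge is hidden.** Given $s$ and $t$, the edge $e$ has prior $O(n^{-2})$. Given also $v_a$ and $v_{a+1}$, exactly one path of $F$ is tied at both ends, and it has length $a$. Lemma A.3 bounds the second moment by $O(n\lambda^{-a})$. By convexity, the same bound holds given only the unordered edge $e$.

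By Lemma A.4, the posterior probability of $e$ given $(s,t,H_0)$ is w.h.p. at most $\kappa=O(L^2\lambda^{-a}/n)$. The remaining public data do not change this posterior. Lemma 3.4 with $b=2B$ gives
$$\mathbb E\,h^2(\Pi_{10},\Pi_{00})\le O(BL^4\lambda^{-a})+o(1)=o(1).$$
By symmetry, the same holds for $\Pi_{01}$.

**Both edges are hidden.** The inputs that produce a given message sequence $m$ form a rectangle, and the two inputs are independent. So $\Pi_{ij}(m)$ factors as $A_i(m)A'_j(m)$, and $\Pi_{00}(m)\Pi_{11}(m)=\Pi_{10}(m)\Pi_{01}(m)$. Consequently,
$$h(\Pi_{00},\Pi_{11})=h(\Pi_{10},\Pi_{01})\le h(\Pi_{10},\Pi_{00})+h(\Pi_{00},\Pi_{01}),$$
whose expectation tends to zero. Case $11$ is the planted instance, and case $00$ is the split instance $(G\cup F,s,t)$. This proves blindness. ∎

## E Proof of Theorem 3.5

The upper bounds are Proposition 2.3 with $p=1$. For both lower bounds, it suffices to prove blindness when
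$$\tau<\gamma/2,\qquad\beta<1,\qquad\min\{\beta,2\tau\}<\gamma/2.$$

**Candidate attachment points.** Let $K=\lceil n\lambda^{-\ell/2}\rceil=n^{1-\gamma/2+o(1)}$. Draw $s,t$, and then disjoint uniform $K$-sets $X,Y\subseteq V\setminus\{s,t\}$. Choose $x=v_1\in X$ and $y=v_{\ell-1}\in Y$ uniformly. Choose the remaining nodes of $P$ uniformly outside $X\cup Y\cup\{s,t\}$. By symmetry, $P$ is still a uniform path.

Let $c=\lfloor\ell/2\rfloor$ and $g=\{v_c,v_{c+1}\}$. Let $F$ consist of the subpaths from $x$ to $v_c$ and from $v_{c+1}$ to $y$. Write $G=G_0\cup\xi$ with independent ER parts, where $\xi$ has edge probability $\mu$. Put $H_0=G_0\cup F$. The public data are $s,t,X,Y,H_0$.

Given $s,t,X,Y$, the edge $g$ has prior $O(n^{-2})$. Given also its endpoints, each path of $F$ has length $\ell/2-O(1)$ and is tied to sets of sizes $K$ and $1$. By the choice of $K$, Lemma A.3 bounds the second moment by $O(1)$. By Lemma A.4, the posterior probability of $g$ given the public data is w.h.p. at most $\kappa=O(L^2/n^2)$.

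**The record.** Let $\Phi$ be the single pooled sum, and put $\Delta_H(u,u')=\Phi(H+uu')-\Phi(H)$. Let $H$ be either $H_0\cup\xi$ or $H_0\cup\xi\cup\{g\}$. By Lemmas A.2 and 3.2, w.h.p.
$$\Phi(H+sx+yt)=\Phi(H)+\Delta_H(s,x)+\Delta_H(t,y). \tag{5}$$
We define a record $R(H)$ that does not depend on the choice of $x\in X$ and $y\in Y$.

- If $\beta<\gamma/2$, it lists $\Phi(H)$, all $\Delta_H(s,u)$ with $u\in X$, and all $\Delta_H(t,u)$ with $u\in Y$. This takes $b=(2K+1)B$ bits.
- Otherwise $2\tau<\gamma/2$. The record lists $\Phi(H)$ and all edges of $H$ with an endpoint within distance $2T$ of $X\cup Y\cup\{s,t\}$. If there are more than $K\lambda^{2T}L^4$ such edges, it is a failure symbol instead. This takes $b=B+O(K\lambda^{2T}L^5)$ bits.

In the second case, failure has probability $o(1)$. Indeed, a ball in $G\cup P$ is covered by $\ell+2$ balls of the same radius in $G$. By Lemma A.1, each of the $2K+2$ centers therefore contributes $O(\lambda^{2T}L^3)$ edges w.h.p.

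The listed edges determine $\Delta_H(s,x)$. Adding $sx$ changes only the views of nodes within distance $T$ of $\{s,x\}$, and those views lie within distance $2T$ of $\{s,x\}$. The same holds for $\Delta_H(t,y)$.

**Conclusion.** In both cases $b\le n^{1-\delta}$ for some $\delta>0$, and w.h.p. the record and $P$ determine the right side of (5). Apply Lemma 3.4 to $\xi\mapsto R(H_0\cup\xi)$. Since $b\kappa/\mu=O(bL^4/n)\to0$, the laws of the record with and without $g$, given the public data and $P$, are $o(1)$ apart on average.

With $g$, the left side of (5) is the announcement on $G\cup P$. Without $g$, it is the announcement on the split instance $G\cup(P-g)$. This proves blindness. ∎

## F Proof of Theorem 3.6

The upper bounds follow from Proposition 2.3, and the lower bound $\alpha/2-\beta$ from Theorem 3.3. It remains to prove blindness when $\tau<\gamma/(4p)$ and $\beta<1-\gamma/(2p)$.

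**Chains.** Let $q=2p+1$. Choose $1=c_1<\dots<c_q=\ell$ with gaps as equal as possible. Put $k_i=c_{i+1}-c_i-1$ and $k=\max_ik_i$. Then $\ell=2pk+O(1)$, and every $k_i$ exceeds $2T$ for large $n$.

Let $\eta=\lambda^{-k}L^{-3}$. Independently give each edge of $G$ a color in $[q]$ and an orientation, each of the $2q$ options having probability $\eta$. Otherwise the edge stays *plain*. Let $\mathbb R$ be the law of the resulting colored graph.

A *chain* is a path with $\ell$ edges whose $c_i$-th edge has color $i$ and points forward, for each $i$, and whose other edges are plain. The expected number of chains is
$$\bar N=n(n-1)\cdots(n-\ell)\,(\lambda/n)^\ell\,\eta^q(1-2q\eta)^{\ell-q}=n^{1-\gamma/(2p)+o(1)}.$$
Plant $P$ as a chain by overwriting the states of its $\ell$ node pairs, and call the result $\omega$. The underlying graph of $\omega$ is $G\cup P$, and
$$\mathbb P(\omega,P)=\mathbb R(\omega)\,\mathbf 1\{P\text{ is a chain of }\omega\}/\bar N. \tag{6}$$

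**Clean chains.** A *terminal* is an endpoint of a colored edge. Removing the colored edges of a chain leaves *segments* $S_0,\dots,S_q$, where $S_0$ and $S_q$ are single nodes. Call a segment $S$ *clean* if

1. each end of $S$ meets exactly one colored edge, and
2. the only plain path of length between $1$ and $k$ from an end of $S$ to a terminal, if there is one, is $S$ itself.

A chain is clean if all its segments are.

The planted chain is clean w.h.p. By Lemma A.2, w.h.p. no two nodes of $P$ are within distance $k$ in $G$. The expected number of paths in $G$ of length at most $k+1$ that start on $P$ and end with a colored edge is $O(L\lambda^k\eta)=o(1)$. So w.h.p. no colored edge of $G$ has an endpoint within distance $k$ of $P$ in $G$. These two events imply conditions 1 and 2.

Two clean segments that share a node have ends within plain distance $k$ of each other, so they coincide by condition 2. By condition 1, a shared segment determines the adjacent colored edges, and hence the adjacent segments. Thus distinct clean chains are node-disjoint.

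Let $M$ be the number of clean chains. By (6), for every $\delta>0$,
$$\mathbb P(P\text{ clean},\ M<\delta\bar N)=\mathbb E_{\mathbb R}[M;\,M<\delta\bar N]/\bar N\le\delta. \tag{7}$$
Hence w.h.p. $M\ge\bar N/L$, and $B=o(M)$.

**Rewiring.** Let $E_i$ be the set of edges of color $i$ in clean chains. The public data are $\omega$ with $E_1,\dots,E_q$ deleted, together with the segments $S_{i,1},\dots,S_{i,M}$ of the clean chains, listed lexicographically for each $i$. The set $E_i$ defines a permutation $\pi_i$: it joins the last node of $S_{i-1,j}$ to the first node of $S_{i,\pi_i(j)}$.

Every other choice of permutations gives a colored graph with the same public data and the same $\mathbb R$-probability. To see this, note the following.

- Ends of different clean segments are not joined by a plain edge and meet no other colored edge. So the new graph is simple and has the same number of edges of each kind.
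- The plain edges, the terminals and the number of colored edges at each terminal are unchanged. So conditions 1 and 2 are unaffected, and the listed segments again form $M$ clean chains.
- Any further clean chain would be disjoint from these. It would therefore have been a clean chain before rewiring, which is impossible.

Now condition on the public data and on $P$ being clean. By (6), $\pi_1,\dots,\pi_q$ are independent and uniform. Moreover $s=S_{0,j}$ for an independent uniform $j$, and $t=S_{q,j'}$ with $j'=\pi_q\cdots\pi_1(j)$.

The sets $E_i$ satisfy the hypothesis of Lemma 3.2. Consider a path from an endpoint of $E_i$ to an endpoint of another set. After its last visit to an endpoint of $E_i$, it continues along a plain edge, by condition 1. It stays plain until it reaches the next terminal, which takes more than $2T$ steps by condition 2. The simulation is therefore a protocol as in Lemma 3.7.

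**The comparison law.** If $P$ is clean, draw an independent uniform clean chain $P'$ and replace $t$ by its last node. Otherwise leave the instance unchanged. Call the resulting law $\mathbb Q$. Under $\mathbb Q$ the index $j'$ is independent and uniform. By Lemma 3.7, the laws of $(s,t,z_1,\dots,z_p)$ under $\mathbb P_\ell$ and $\mathbb Q$ are $o(1)$ apart.

It remains to check contiguity. Fix $\delta>0$. By (7), the event that $P$ is clean, $P'\ne P$ and $M\ge\delta\bar N$ has probability at least $1-\delta-o(1)$. On this event, a triple $(\omega,P,P')$ has probability
$$\frac{\mathbb R(\omega)}{\bar NM}\le\frac{\mathbb R(\omega)}{\delta\bar N^2}.$$
Planting two uniform disjoint chains gives the same triple probability $\mathbb R(\omega)/\bar N_2$, where $\bar N_2\le\bar N^2$ is the expected number of ordered pairs of disjoint chains. After forgetting the colors, that planting is a split law. So every event has $\mathbb Q$-probability at most $\delta^{-1}$ times its probability under this split law, plus $\delta+o(1)$. Since $\delta$ is arbitrary, $\mathbb Q$ is contiguous to it. ∎

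## G Proof of Lemma 3.7

Let $U$ be the uniform law on $[M]$. For a random permutation $\pi$, put $Q(x,y)=\mathbb P(\pi(x)=y)$ and
$$\operatorname{dev}(Q)=\frac1M\sum_x\mathrm{TV}(Q(x,\cdot),U)=\frac1{2M}\sum_{x,y}\Big|Q(x,y)-\frac1M\Big|.$$
This quantity is unchanged by transposing $Q$. If $D$ is the relative entropy of $\pi$ with respect to a uniform permutation, then for $1\le m\le M$,
$$\operatorname{dev}(Q)\le m/M+\sqrt{D/(2m)}. \tag{8}$$
To prove (8), reveal $\pi$ at $m$ distinct random positions. Compare the conditional law of each revealed value with the uniform law on the unused values. By the chain rule, the expected relative entropies sum to at most $D$. The uniform law on the unused values is within $m/M$ of $U$. Pinsker's inequality and convexity give (8).

Fix $j,j'$, and let the permutations be independent and uniform. Define
$$x_0=j,\quad x_r=\pi_r(x_{r-1}),\qquad y_0=j',\quad y_r=\pi_{q+1-r}^{-1}(y_{r-1}).$$
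For $r\le p$, let $Z_r$ consist of the messages of the first $r$ rounds and the pointers $x_0,y_0,\dots,x_r,y_r$. Each item is a function of one permutation and of earlier items. So the permutations remain independent given $Z_r$.

For $r<i<q+1-r$, only the messages of player $i$ carry information about $\pi_i$. The chain rule gives $I(\pi_i;Z_r)\le B\ln2$. Let $Q_i^r$ be the matrix of the conditional law of $\pi_i$ given $Z_r$. By (8) with $m=\lceil\sqrt{BM}\rceil$,
$$\mathbb E\operatorname{dev}(Q_i^r)\le\epsilon_0,\qquad\text{where }\epsilon_0=O\big((B/M)^{1/4}\big).$$
Moreover, $Q_i^r$ is determined by $Z_{r-1}$ and the message of player $i$ in round $r$.

Let $\delta_r$ be the expected total variation between $U$ and the law of $x_r$ given $Z_{r-1}$. Then $\delta_1=0$. Given $Z_r$, the pointer $x_{r+1}$ has law $Q_{r+1}^r(x_r,\cdot)$. Given $Z_{r-1}$, the pointer $x_r$ and the matrix $Q_{r+1}^r$ depend on different permutations, so they are independent. Replacing $x_r$ by a uniform index gives $\delta_{r+1}\le\delta_r+\epsilon_0$. Hence $\delta_p\le(p-1)\epsilon_0$, and the same bound holds for $y_p$.

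The event $\pi_q\cdots\pi_1(j)=j'$ has probability $1/M$ and equals $\{\pi_{p+1}(x_p)=y_p\}$. Conditioning on it multiplies the law of $Z_p$ by $MQ(x_p,y_p)$, where $Q=Q_{p+1}^p$. Given $Z_{p-1}$, the variables $x_p$, $y_p$ and $Q$ are independent. So the total variation between the conditioned and unconditioned laws of $Z_p$ is
$$\mathbb E\big(1-MQ(x_p,y_p)\big)_+\le2(p-1)\epsilon_0+\mathbb E\operatorname{dev}(Q)\le(2p-1)\epsilon_0=o(1).$$
In both cases of the lemma, $(j,j')$ is uniform on $[M]^2$. Averaging over this pair completes the proof. ∎
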